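# A Short Proof of the Error Estimates for the Grid Approximation of the Chebyshev Center

Claude

*Autonomous unpublished manuscript*

The Chebyshev center of a convex compact set in $\mathbb R^n$ can be approximated by a linear programming problem built from the supporting function on a grid of step $\Delta\in(0,\frac12)$. We give a short self-contained proof of both of Balashov's error estimates for this method, in a stronger form. If $R$ is the Chebyshev radius, the error is at most $R\Delta/\sqrt{2-\Delta^2}$. If the convex hull of the points of the set farthest from the center contains a ball of radius $\delta>0$ about the center, the error is also at most $R^2\Delta^2/(2\delta(2-\Delta^2))$.

**Keywords:** Chebyshev center, supporting function, grid, linear programming, error estimate.

**2010 Mathematics Subject Classification:** Primary: 52A20; secondary: 49J53, 90C05.

## 1. Introduction and notation

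We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm in $\mathbb R^n$, $B_r(a)$ for the closed ball with center $a$ and radius $r$, $\operatorname{co}$ for the convex hull, and $h(\cdot,\cdot)$ for the Hausdorff distance.

Throughout, $A\subset\mathbb R^n$ is a nonempty convex compact set with supporting function $f(p)=\max_{a\in A}(p,a)$. Its *Chebyshev radius* is
$$R=\min_{y\in\mathbb R^n}\max_{a\in A}\|a-y\|, \tag{1}$$
and its *Chebyshev center* $c=C(A)$ is the point where the minimum is attained. Put
$$D_A=\{a\in A\mid \|a-c\|=R\}.$$

Let $\mathbb G=\{p_i\}_{i=1}^I$ be a grid of unit vectors with step $\Delta\in(0,\frac12)$, see Definition 2.1. Balashov [3] proposed replacing (1) by the linear programming problem
$$r\to\min,\qquad r+(p_i,x)\ge f(p_i),\quad i=1,\dots,I. \tag{2}$$
To interpret it, consider the polyhedra
$$M=\{u\mid (p_i,u)\le 1\ \ \forall i\},\qquad \hat A=\{u\mid (p_i,u)\le f(p_i)\ \ \forall i\}.$$
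Problem (2) asks for the smallest homothet $x+rM$ containing $\hat A$. As in [3], $C_M(\hat A)$ denotes the set of points $x$ that occur in solutions $(x,r)$ of (2). The main result of [3] consists of two estimates.

**Theorem 1.1** ([3, Theorems 3.2 and 3.3]). *Let $\mathbb G$ be a grid with step $\Delta\in(0,\frac12)$ and let*
$$\varepsilon=h(A,\hat A)+\frac{(R+h(A,\hat A))\Delta^2}{1-\frac12\Delta^2}.$$

*(a) We have $h(C_M(\hat A),C(A))\le\sqrt{2R\varepsilon+\varepsilon^2}$.*

*(b) If $B_\delta(c)\subset\operatorname{co}D_A$ for some $\delta>0$, then $h(C_M(\hat A),C(A))\le\varepsilon R/\delta$.*

The proofs in [3] pass through the set $\hat A$, an imported bound for $h(B_1(0),M)$, and the Minkowski–Pontryagin difference. Part (a) then rests on Jung's theorem. Part (b) approximates $D_A$ by a finite set, covers a face of its convex hull by balls, compares angles by the cosine theorem, and intersects a cone with a spherical layer.

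Our proof needs none of these steps. The pair $(c,R)$ is feasible in (2), so the optimal value of (2) is at most $R$. This bounds $\|a-x\|^2$ for all $a\in A$, with no reference to $\hat A$. On $D_A$ the bound is a *linear* inequality in $a$, and substituting one point of $B_\delta(c)$ gives (b). Testing the minimality of $R$ on the segment $[c,x]$ gives (a). In particular, we do not use the optimality condition $c\in\operatorname{co}D_A$ or any equivalent of it.

Some of the ingredients are known. Lemma 2.2 is a version of the estimate for $h(B_1(0),M)$ in [2, Remark 1], with a slightly better constant. The second case in the proof of Theorem 3.1 is the standard strong convexity argument for the classical inequality
$$R^2+\|x-c\|^2\le\max_{a\in A}\|a-x\|^2 .$$
Strong convexity is mentioned as a possible approach in [3, Section 1]. In the literature on smallest enclosing balls the same inequality is derived from the half-space lemma, see [5, Corollary 2.5 and the proof of Lemma 2.6]. What we add to [3] is the direct comparison of (2) with (1), which removes the term $h(A,\hat A)$, and the linear argument for (b).

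The more general problem of covering by a homothet of a given convex compact set is treated in [4] by grids and in [1] by a different algorithm. We have consulted only the abstracts of these two papers, and we use no result from them.

## 2. An estimate on a grid

We use the same notion of a grid as [3, Definition 2.1].

**Definition 2.1.** A finite set $\mathbb G=\{p_i\}_{i=1}^I$ of unit vectors is a *grid with step* $\Delta\in(0,\frac12)$ if every unit vector, and hence every nonzero vector, has the form $\sum_{i\in J}\alpha_ip_i$, where all $\alpha_i>0$ and $\|p_i-p_j\|<\Delta$ for all $i,j\in J$.

Put $\gamma=1-\frac12\Delta^2$.

**Lemma 2.2.** *If $\rho\ge0$ and $(p_i,u)\le\rho$ for all $i$, then $\|u\|^2\le\rho^2/\gamma$.*

*Proof.* Let $u\ne0$. Write $u=\sum_{i\in J}\alpha_ip_i$ as in Definition 2.1 and put $s=\sum_{i\in J}\alpha_i>0$. Since $(p_i,p_j)=1-\frac12\|p_i-p_j\|^2\ge\gamma$ for $i,j\in J$,
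$$\gamma s^2\le\|u\|^2=\sum_{i\in J}\alpha_i(p_i,u)\le s\rho .$$
Hence $s\le\rho/\gamma$ and $\|u\|^2\le\rho^2/\gamma$. $\square$

The feasible pairs of (2) with $r\le R$ form a closed set, which contains $(c,R)$ and is bounded by Lemma 2.2. Thus $C_M(\hat A)\neq\emptyset$.

## 3. The distance from $C_M(\hat A)$ to $C(A)$

**Theorem 3.1.** *Let $\mathbb G$ be a grid with step $\Delta\in(0,\frac12)$. Suppose that either $\delta=0$, or $\delta>0$ and $B_\delta(c)\subset\operatorname{co}D_A$. Then every $x\in C_M(\hat A)$ satisfies*
$$\|x-c\|^2+2\delta\|x-c\|\le\eta,\qquad\text{where}\quad \eta=\frac{R^2\Delta^2}{2-\Delta^2}. \tag{3}$$

*Proof.* Translate so that $c=0$, and let $(x,r)$ solve (2). We may assume $x\ne0$. Since $f(p_i)\le R$, the pair $(0,R)$ is feasible, so $r\le R$. Therefore $(p_i,a-x)\le R$ for all $i$ and all $a\in A$, and Lemma 2.2 gives $\|a-x\|^2\le R^2/\gamma$. That is,
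$$\|a-x\|^2\le R^2+\eta\qquad\forall a\in A. \tag{4}$$

*Case $\delta>0$.* For $a\in D_A$ we have $\|a\|=R$, so (4) reads
$$\|x\|^2-2(a,x)\le\eta .$$
This inequality is linear in $a$, so it holds on $\operatorname{co}D_A$. At the point $a=-\delta x/\|x\|\in B_\delta(0)$ it is (3).

*Case $\delta=0$.* Let $t\in(0,1)$. By (1) there is $a\in A$ with $\|a-tx\|\ge R$. Using $\|a\|\le R$ and (4), we get
$$R^2\le\|a-tx\|^2=(1-t)\|a\|^2+t\|a-x\|^2-t(1-t)\|x\|^2\le R^2+t\eta-t(1-t)\|x\|^2 .$$
Thus $(1-t)\|x\|^2\le\eta$, and letting $t\to0$ gives (3). $\square$

*Proof of Theorem 1.1.* Since $\varepsilon\ge R\Delta^2/\gamma$, we have $\eta\le\frac12R\varepsilon$. Let $x\in C_M(\hat A)$. By (3) with $\delta=0$,
$$\|x-c\|\le\sqrt\eta=\frac{R\Delta}{\sqrt{2-\Delta^2}}\le\frac12\sqrt{2R\varepsilon+\varepsilon^2}. \tag{5}$$
Under the assumption of (b), inequality (3) also gives
$$\|x-c\|\le\frac{\eta}{2\delta}=\frac{R^2\Delta^2}{2\delta(2-\Delta^2)}\le\frac14\cdot\frac{\varepsilon R}{\delta}. \tag{6}$$
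As $C(A)$ is a single point, $h(C_M(\hat A),C(A))$ is the supremum of $\|x-c\|$ over $x\in C_M(\hat A)$. Both assertions follow. $\square$

**Remark 3.2.** Theorem 1.1 also holds for two variants of the setting in [3]. There, $\hat A$ may be built on a second grid. Also, if $M$ is not symmetric, formula (1) of [3] read literally leads to homothets of $-M$ in place of $M$.

To cover both, let $K\supset A$ be any compact set, put $h=h(A,K)$, and define $\varepsilon$ with $K$ in place of $\hat A$. Fix $\sigma\in\{1,-1\}$ and let $x+\sigma rM$, $r\ge0$, be a smallest homothet of $\sigma M$ containing $K$. From
$$K\subset B_{R+h}(c)\subset c+\sigma(R+h)M$$
we get $r\le R+h$. Lemma 2.2, applied to $u=\sigma(a-x)$, yields
$$\|a-x\|\le(R+h)/\sqrt\gamma\le R+\varepsilon\qquad\forall a\in A .$$
This is (4) with $\eta$ replaced by $2R\varepsilon+\varepsilon^2$. The two cases in the proof of Theorem 3.1 use no other information about $x$, so $d=\|x-c\|$ satisfies
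$$d^2+2\delta d\le 2R\varepsilon+\varepsilon^2 .$$
For $\delta=0$ this is (a). In (b) we have $0<\delta\le R$, so $d>\varepsilon R/\delta$ would give $d^2+2\delta d>\varepsilon^2+2R\varepsilon$, a contradiction.

**Example 3.3** (after [3, Example 3.5]). The order of $\Delta$ in (5) cannot be improved. Let $N\ge16$ be divisible by $4$. The vectors $(\cos\frac{2\pi m}N,\sin\frac{2\pi m}N)$, $0\le m<N$, form a grid in $\mathbb R^2$ with any step $\Delta\in(2\sin\frac\pi N,\frac12)$. Take $A=\operatorname{co}\{(0,1),(0,-1)\}$, so that $c=0$ and $R=1$.

The constraints of (2) for the vectors $(0,\pm1)$ force $r\ge1$. For $x=(\tan\frac\pi N,0)$ the points $(0,\pm1)-x$ are vertices of $M$, so $(x,1)$ solves (2). The error $\tan\frac\pi N$ exceeds $\Delta/2$ when $\Delta$ is close to $2\sin\frac\pi N$, while (5) bounds it by $\Delta/\sqrt{2-\Delta^2}$.

Finally, we compare the rates for a fixed set $A$ as $\Delta\to0$. For a general polytope, [3, Proposition 2.3] provides $h(A,\hat A)=O(\Delta)$. With this bound, Theorem 1.1 gives the errors $O(\Delta^{1/2})$ in (a) and $O(\Delta)$ in (b). The better rates $O(\Delta)$ and $O(\Delta^2)$ are stated in [3] for grids with $\hat A=A$. By (5) and (6), the first of them holds for every convex compact set and all grids, and the second holds whenever $c$ is an interior point of $\operatorname{co}D_A$.
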